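\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the first-order bias bound for\\ stochastic gradient Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Wasserstein bias bound of Paulin and Whalley for stochastic gradient Langevin dynamics. The assumptions, the range of stepsizes and the stochastic gradient term are unchanged, and the constant in the discretisation term falls from $12$ to $3\sqrt2$. The proof compares one step of the algorithm with one step of a Gibbs sampler that preserves the target. It needs no diffusion process, no Poisson equation and no earlier bias estimate. The first-order bound for the unadjusted Langevin algorithm, an input to the original proof, follows as a special case.
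\end{abstract}

\section{Introduction}

Let $\pi(dx)\propto\exp(-V(x))\,dx$ be a probability measure on $\R^d$ from which we wish to sample. Suppose that we can evaluate $\nabla V(x)$ up to a centred error $\eta(x,\omega)$, where $\omega$ has law $\Gamma$ on a Polish space. Stochastic gradient Langevin dynamics \cite{WT11} with stepsize $h>0$ is the Markov chain
\begin{equation}\label{eq:SGLD}
 X_{k+1}=X_k-h\nabla V(X_k)-h\eta(X_k,\omega_{k+1})+\sqrt{2h}\,Z_{k+1},
\end{equation}
where $X_0$, the $\omega_k\sim\Gamma$ and the $Z_k\sim\N(0,I_d)$ are all independent. The case $\eta=0$ is the unadjusted Langevin algorithm. The quantity of interest is the asymptotic bias $W_2(\widetilde\pi_h,\pi)$, the quadratic Wasserstein distance from the invariant law $\widetilde\pi_h$ of \eqref{eq:SGLD} to the target.

Weak-error expansions of the bias were derived in \cite{VZT16}, and Wasserstein bounds of order $h^{1/2}$ in \cite{DK19}. Order $h$ is reached in \cite{LW25} under additional smoothness with bounded errors, and in \cite{XR26} for sub-Gaussian errors. Paulin and Whalley \cite[Theorem~1]{PaW26b} obtain order $h$ for strongly convex $V$ with Lipschitz gradient, when the error is mean-square Lipschitz and has a fourth moment. They couple \eqref{eq:SGLD} with the stationary unadjusted chain and import two results. One is a Gaussian convolution inequality \cite[Theorem~G.3]{PaW26a}. The other is the bias bound of Pedrotti and Whalley \cite{PeW26} for the unadjusted chain. That bound is proved by a second coupling, with the Langevin diffusion. Its local error is corrected by solving a discrete Poisson equation through the spectral calculus of the generator, and a smoothing argument then removes the extra regularity assumed of $V$.

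In this article, we prove the theorem of Paulin and Whalley without importing either result. We compare \eqref{eq:SGLD} directly with the proximal sampler \cite{LST21}, which adds $\N(0,hI_d)$ noise to $X\sim\pi$ and then draws $X'$ from the posterior. This chain preserves $\pi$, and an integration by parts gives
\[
 X'+h\nabla V(X')=X+\text{centred noise}.
\]
It is therefore an implicit Euler step with no error in the drift, and there is no Poisson equation to solve. What remains is to show that the noises of the two chains are close to $\N(0,2hI_d)$. For the proximal sampler this takes one differentiation along a Hamiltonian flow. For \eqref{eq:SGLD} it takes one application of the Cauchy--Schwarz inequality along a linear interpolation. A single step from an optimal coupling then gives the theorem.

Several ideas come from earlier work. Coupling the centred noises optimally, and using the Lipschitz dependence of their laws on the position, are from \cite{PaW26b}. Shifting the reference process by a corrector, here $h\nabla V$, is the idea of \cite{PeW26}; a shifted reference law is also used in \cite{CCLZ26}. Lemma~\ref{lem:conv} is the convolution inequality of \cite{PaW26a} in the form used in \cite{PaW26b}. Bounding $W_2$ by conditional expectations along an interpolation is a standard method \cite{OV00,LNP15,Bon20}. The estimate \eqref{eq:score}, which we prove directly, could also be deduced from the Stein kernel of \cite{Fat19} and the transport inequality of \cite{LNP15}.

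Section~\ref{sec:ass} fixes the setting and recalls why $\widetilde\pi_h$ exists. Section~\ref{sec:bias} contains the theorem and its proof. The last two sections record consequences for the number of iterations and for errors with between two and four moments.

\section{Assumptions and convergence}\label{sec:ass}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{U}_{L^p}=(\E\norm{U}^p)^{1/p}$, and $\Law(U)$ for the law of $U$. On the set $\mathcal P_2(\R^d)$ of laws with a finite second moment, $W_2(\mu,\nu)$ is the minimum of $\norm{U-U'}_{L^2}$ over all couplings $U\sim\mu$, $U'\sim\nu$. The hypotheses are those of \cite{PaW26b}.

\begin{assumption}\label{ass:V}
We have $V\in C^2(\R^d)$ and $\alpha I_d\preceq\nabla^2V\preceq\beta I_d$ for some $0<\alpha\leq\beta$.
\end{assumption}

\begin{assumption}\label{ass:eta}
The map $\eta$ is jointly measurable, and there is $C_G\geq0$ such that
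\[
 \E_\omega\eta(x,\omega)=0,\qquad
 \E_\omega\norm{\eta(x,\omega)-\eta(y,\omega)}^2\leq C_G\norm{x-y}^2,\qquad x,y\in\R^d.
\]
With $\sigma_p^p=\int\E_\omega\norm{\eta(x,\omega)}^p\,\pi(dx)$, we require $\sigma_2<\infty$ and allow $\sigma_4=\infty$.
\end{assumption}

The admissible stepsizes are
\begin{equation}\label{eq:step}
 0<h\leq\min\left\{\frac1\beta,\frac{\alpha}{\alpha^2+2C_G}\right\}.
\end{equation}
The second restriction is equivalent to $2hC_G\leq\alpha(1-\alpha h)$.

We use two textbook properties of $W_2$. First, let $\delta_a*\rho$ denote the translate of a law $\rho$ by $a$. If $\rho,\lambda\in\mathcal P_2(\R^d)$ are centred, expanding the square gives $W_2^2(\delta_a*\rho,\delta_b*\lambda)=\norm{a-b}^2+W_2^2(\rho,\lambda)$. Moreover, $W_2^2$ is jointly convex under mixtures \cite[Theorem~4.8]{Vil09}. Hence, for random vectors $A,B$ and random centred laws $\rho,\lambda$ on a common probability space,
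\begin{equation}\label{eq:mix}
 W_2^2\bigl(\E[\delta_A*\rho],\E[\delta_B*\lambda]\bigr)\leq\E\norm{A-B}^2+\E W_2^2(\rho,\lambda).
\end{equation}
Second, suppose a weakly continuous curve $(\mu_t)_{0\leq t\leq1}$ in $\mathcal P_2(\R^d)$ solves $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in distributions, for a Borel vector field $v$. Then \cite[Theorem~8.3.1]{AGS08}
\begin{equation}\label{eq:speed}
 W_2(\mu_0,\mu_1)\leq\int_0^1\norm{v_t}_{L^2(\mu_t)}\,dt.
\end{equation}

The noise that \eqref{eq:SGLD} adds at position $x$ has the centred law
\[
 \rho_x=\Law\bigl(\sqrt{2h}\,Z-h\eta(x,\omega)\bigr),\qquad (Z,\omega)\sim\N(0,I_d)\otimes\Gamma,
\]
so one step sends $\Law(X)$ to $\E[\delta_{X-h\nabla V(X)}*\rho_X]$. Sharing $(Z,\omega)$ between two positions shows that
\begin{equation}\label{eq:lip}
 W_2(\rho_x,\rho_y)\leq h\sqrt{C_G}\,\norm{x-y}.
\end{equation}
Averaging the Hessian over the segment from $y$ to $x$ gives a symmetric matrix $H=H(x,y)$ with
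\begin{equation}\label{eq:H}
 \nabla V(x)-\nabla V(y)=H(x-y),\qquad \alpha I_d\preceq H\preceq\beta I_d.
\end{equation}
For completeness we include the usual contraction argument; compare \cite[Proposition~1]{PaW26b}.

\begin{proposition}\label{prop:contr}
Under Assumptions~\ref{ass:V} and~\ref{ass:eta} and \eqref{eq:step}, exactly one law $\widetilde\pi_h\in\mathcal P_2(\R^d)$ is invariant for \eqref{eq:SGLD}. For $X_0\sim\mu\in\mathcal P_2(\R^d)$ we have $W_2(\Law(X_k),\widetilde\pi_h)\leq e^{-\alpha hk/2}W_2(\mu,\widetilde\pi_h)$.
\end{proposition}

\begin{proof}
A step preserves $\mathcal P_2(\R^d)$, since $\E_\omega\norm{\eta(x,\omega)}^2\leq2\sigma_2^2+2C_G\int\norm{x-y}^2\pi(dy)$. By \eqref{eq:mix}, \eqref{eq:lip} and \eqref{eq:H}, it multiplies $W_2^2$ by at most $(1-\alpha h)^2+h^2C_G\leq1-\alpha h$. The space $(\mathcal P_2(\R^d),W_2)$ is complete \cite[Theorem~6.18]{Vil09}, so Banach's theorem applies.
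\end{proof}

\section{Asymptotic bias bounds}\label{sec:bias}

\begin{theorem}\label{thm:bias}
Under Assumptions~\ref{ass:V} and~\ref{ass:eta} and \eqref{eq:step},
\begin{equation}\label{eq:bias}
 \sqrt\alpha\,W_2(\widetilde\pi_h,\pi)\leq3\sqrt2\,h\beta\sqrt d+\min\left(\frac{h\sigma_4^2}{2},\sqrt{2h}\,\sigma_2\right).
\end{equation}
\end{theorem}

This is \cite[Theorem~1]{PaW26b} with $3\sqrt2$ in place of $12$. We prove one lemma for the noise of each chain, and then the theorem. Throughout,
\[
 T(x)=x+h\nabla V(x),\qquad \gamma_h=\N(0,2hI_d).
\]

\begin{lemma}\label{lem:gibbs}
Under Assumption~\ref{ass:V}, there is a measurable family of centred laws $(\lambda_x)_{x\in\R^d}$ such that $W_2(\lambda_x,\gamma_h)\leq h^{3/2}\beta\sqrt d$ for every $x$, and $\Law(T(X))=\E[\delta_X*\lambda_X]$ for $X\sim\pi$.
\end{lemma}

\begin{proof}
Let $Y=X+\sqrt h\,Z$, with $Z\sim\N(0,I_d)$ independent of $X\sim\pi$. Given $Y=y$, the law of $X$ is $\pi_y\propto e^{-V_y}$, where $V_y(q)=V(q)+\norm{q-y}^2/(2h)$. Let $\nu_y$ be the image of $\pi_y$ under the map
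\[
 q\longmapsto T(q)-y=h\nabla V_y(q).
\]
It is centred, because $\int\nabla(e^{-V_y})\,dq=0$. Put $\lambda_x=\E[\delta_{\sqrt hZ}*\nu_{x+\sqrt hZ}]$. Then $\lambda_x$ is centred, and
\[
 \Law(T(X))=\E[\delta_Y*\nu_Y]=\E[\delta_X*\lambda_X].
\]
Since $\gamma_h=\E[\delta_{\sqrt hZ}*\N(0,hI_d)]$, by \eqref{eq:mix} it remains to show that
\begin{equation}\label{eq:score}
 W_2\bigl(\nu_y,\N(0,hI_d)\bigr)\leq h^{3/2}\beta\sqrt d,\qquad y\in\R^d.
\end{equation}
Start from $(Q_0,P_0)\sim\pi_y\otimes\N(0,hI_d)$ and solve Hamilton's equations
\[
 \dot Q_t=P_t,\qquad \dot P_t=-\xi_t,\qquad\text{where }\xi_t=h\nabla V_y(Q_t).
\]
The vector field is $C^1$, globally Lipschitz and divergence free, and its flow conserves $V_y(q)+\norm{p}^2/(2h)$. Thus the law of $(Q_t,P_t)$ does not depend on $t$. In particular, $\xi_t\sim\nu_y$ and $\norm{P_t}_{L^2}=\sqrt{hd}$. From $\dot\xi_t=P_t+h\nabla^2V(Q_t)P_t$ we get
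\[
 \frac{d}{dt}\bigl(\xi_t\sin t+P_t\cos t\bigr)=h\,\nabla^2V(Q_t)P_t\,\sin t.
\]
Integrating up to the first positive zero $\tau$ of the cosine gives $\norm{\xi_\tau-P_0}_{L^2}\leq h\beta\sqrt{hd}$, which proves \eqref{eq:score}.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\zeta$ be a centred, square-integrable random vector, independent of $Z\sim\N(0,I_d)$. Then
\[
 W_2\bigl(\Law(Z+\zeta),\Law(Z)\bigr)\leq\min\left(\tfrac12\norm{\zeta}_{L^4}^2,\norm{\zeta}_{L^2}\right).
\]
\end{lemma}

\begin{proof}
The coupling $(Z+\zeta,Z)$ gives the second bound. For the first, let $\varphi$ be the density of $Z$, so that $Y_t=Z+t\zeta$ has density $r_t(y)=\E\varphi(y-t\zeta)$. For a test function $F$ we have $\frac{d}{dt}\E F(Y_t)=\E\langle\nabla F(Y_t),\zeta\rangle$. Hence \eqref{eq:speed} applies to $\mu_t=\Law(Y_t)$ with
\[
 v_t(y)=\E[\zeta\mid Y_t=y]=\E[\zeta\,\varphi(y-t\zeta)]/r_t(y).
\]
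Let $\zeta'$ be an independent copy of $\zeta$, and put $D=\norm{\zeta-\zeta'}$. A variance is half the mean squared distance between two independent samples. Applying this to the law of $\zeta$ and to its conditional law given $Y_t$, we obtain
\[
 \E\norm{v_t(Y_t)}^2=\E\norm{\zeta}^2-\E\norm{\zeta-v_t(Y_t)}^2
 =\frac12\,\E\left[D^2\left(1-\int\frac{\varphi(y-t\zeta)\varphi(y-t\zeta')}{r_t(y)}\,dy\right)\right].
\]
Since $\int r_t=1$, the Cauchy--Schwarz inequality bounds the inner integral from below by
\[
 \left(\int\sqrt{\varphi(y-t\zeta)\varphi(y-t\zeta')}\,dy\right)^2=e^{-t^2D^2/4}.
\]
Therefore
\begin{equation}\label{eq:velocity}
 \norm{v_t}_{L^2(\mu_t)}^2\leq\frac12\,\E\bigl[D^2\bigl(1-e^{-t^2D^2/4}\bigr)\bigr]\leq\frac{t^2}{8}\,\E D^4.
\end{equation}
Using $D^2\leq2\norm{\zeta}^2+2\norm{\zeta'}^2$, symmetry and $\E\zeta'=0$,
\[
 \E D^4\leq4\,\E\bigl[\norm{\zeta}^2D^2\bigr]=4\,\E\norm{\zeta}^4+4\bigl(\E\norm{\zeta}^2\bigr)^2\leq8\,\E\norm{\zeta}^4.
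\]
So $\norm{v_t}_{L^2(\mu_t)}\leq t\norm{\zeta}_{L^4}^2$, and \eqref{eq:speed} gives the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The map $T$ is the gradient of a strongly convex $C^2$ function, hence a homeomorphism of $\R^d$. We can therefore choose $\widetilde X\sim\widetilde\pi_h$ and $X\sim\pi$ so that $(\widetilde X,T(X))$ is an optimal coupling of its marginals. By invariance and by Lemma~\ref{lem:gibbs}, these marginals are
\[
 \E\bigl[\delta_{\widetilde X-h\nabla V(\widetilde X)}*\rho_{\widetilde X}\bigr]\qquad\text{and}\qquad\E[\delta_X*\lambda_X].
\]
Put $\Delta=\widetilde X-X$ and $R=\norm{W_2(\rho_{\widetilde X},\lambda_X)}_{L^2}$. Optimality and \eqref{eq:mix} give
\begin{equation}\label{eq:key}
 \E\norm{\Delta-h\nabla V(X)}^2\leq\E\norm{\Delta-h\nabla V(\widetilde X)}^2+R^2.
\end{equation}

To bound $R$, let $f(x)=W_2(\rho_x,\gamma_h)$. Apply Lemma~\ref{lem:conv} to $\zeta=-\sqrt{h/2}\,\eta(x,\omega)$, rescale by $\sqrt{2h}$ and take the $L^2(\pi)$ norm in $x$. This gives
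\begin{equation}\label{eq:f}
 \sqrt{2/h}\,\norm{f}_{L^2(\pi)}\leq\min\left(\frac{h\sigma_4^2}{2},\sqrt{2h}\,\sigma_2\right).
\end{equation}
The triangle inequality through $\rho_X$ and $\gamma_h$, with \eqref{eq:lip} and Lemma~\ref{lem:gibbs}, yields
\begin{equation}\label{eq:R}
 R\leq h\sqrt{C_G}\,\norm{\Delta}_{L^2}+\norm{f}_{L^2(\pi)}+h^{3/2}\beta\sqrt d.
\end{equation}

Next, write $\nabla V(\widetilde X)=\nabla V(X)+H\Delta$ as in \eqref{eq:H}. Expanding \eqref{eq:key} and dividing by $h$ gives
\begin{equation}\label{eq:J}
 J^2\coloneqq\E\langle\Delta,(2H-hH^2)\Delta\rangle\leq2h\,\E\langle H\Delta,\nabla V(X)\rangle+R^2/h.
\end{equation}
By \eqref{eq:step}, each eigenvalue $s\in[\alpha,\beta]$ of $H$ satisfies both $2s-hs^2\geq s\geq s^2/\beta$ and
\[
 2s-hs^2\geq2\alpha-h\alpha^2\geq\alpha+2hC_G\geq\bigl(\sqrt{\alpha/2}+\sqrt{hC_G}\bigr)^2.
\]
The first of these bounds gives $\norm{H\Delta}_{L^2}\leq\sqrt\beta\,J$. Integration by parts gives $\E\norm{\nabla V(X)}^2=\E\operatorname{tr}\nabla^2V(X)\leq\beta d$. So \eqref{eq:J} implies $J^2\leq2h\beta\sqrt d\,J+R^2/h$, and hence $J\leq2h\beta\sqrt d+R/\sqrt h$. The second eigenvalue bound and \eqref{eq:R} now give
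\[
 \bigl(\sqrt{\alpha/2}+\sqrt{hC_G}\bigr)\norm{\Delta}_{L^2}\leq J\leq3h\beta\sqrt d+\sqrt{hC_G}\,\norm{\Delta}_{L^2}+h^{-1/2}\norm{f}_{L^2(\pi)}.
\]
The terms containing $C_G$ are finite and cancel. As $W_2(\widetilde\pi_h,\pi)\leq\norm{\Delta}_{L^2}$, we conclude that
\begin{equation}\label{eq:general}
 \sqrt\alpha\,W_2(\widetilde\pi_h,\pi)\leq3\sqrt2\,h\beta\sqrt d+\sqrt{2/h}\,\norm{f}_{L^2(\pi)},
\end{equation}
and \eqref{eq:f} completes the proof.
\end{proof}

When $\eta=0$ we have $f=0$ and may take $C_G=0$. The proof then gives $\sqrt\alpha\,\norm{\Delta}_{L^2}\leq J\leq3h\beta\sqrt d$ for all $h\leq1/\beta$. This is \cite[Theorem~1]{PeW26} with constant $3$ in place of $6$.

\section{Iteration complexity}

The complexity bound of \cite[Corollary~1]{PaW26b} follows in the usual way.

\begin{corollary}
Let Assumptions~\ref{ass:V} and~\ref{ass:eta} hold, let $X_0\sim\mu\in\mathcal P_2(\R^d)$, and let $\varepsilon>0$. If $h$ satisfies \eqref{eq:step} and
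\[
 h\leq\max\left(\frac{\varepsilon}{9\beta\sqrt d+\sigma_4^2},\frac{\varepsilon}{17\beta\sqrt d+32\sigma_2^2/\varepsilon}\right),\qquad
 k\geq\frac{2}{\alpha h}\log\left(1+\frac{2\sqrt\alpha\,W_2(\mu,\pi)}{\varepsilon}\right),
\]
then $\sqrt\alpha\,W_2(\Law(X_k),\pi)\leq\varepsilon$.
\end{corollary}

\begin{proof}
The choice of $h$ makes the right side of \eqref{eq:bias} at most $\varepsilon/2$. Proposition~\ref{prop:contr} and the triangle inequality then give
\[
 \sqrt\alpha\,W_2(\Law(X_k),\pi)\leq e^{-\alpha hk/2}\bigl(\sqrt\alpha\,W_2(\mu,\pi)+\varepsilon/2\bigr)+\varepsilon/2\leq\varepsilon.\qedhere
\]
\end{proof}

\section{Dependence on the noise distribution}

The spiked-noise example of \cite[Lemma~1]{PaW26b} shows that the order $h^{1/2}$ cannot be improved uniformly over errors of a given variance. The first inequality in \eqref{eq:velocity} gives upper bounds between this order and order $h$.

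\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:bias}, for every $2\leq p\leq4$,
\[
 \sqrt\alpha\,W_2(\widetilde\pi_h,\pi)\leq3\sqrt2\,h\beta\sqrt d+2\,(h\sigma_p^2)^{p/4}.
\]
\end{corollary}

\begin{proof}
Insert $1-e^{-u}\leq u^{p/2-1}$ and $\E D^p\leq2^p\,\E\norm{\zeta}^p$ into \eqref{eq:velocity}. This gives $\norm{v_t}_{L^2(\mu_t)}^2\leq2\,\E\norm{\zeta}^p$ for $t\leq1$, so $W_2^2(\Law(Z+\zeta),\Law(Z))\leq2\,\E\norm{\zeta}^p$ by \eqref{eq:speed}. Rescaling as for \eqref{eq:f}, we find
\[
 \sqrt{2/h}\,\norm{f}_{L^2(\pi)}\leq2\sqrt2\,(h\sigma_p^2/2)^{p/4}\leq2\,(h\sigma_p^2)^{p/4},
\]
and the claim follows from \eqref{eq:general}.
\end{proof}

\begin{thebibliography}{PaW26b}

\bibitem[AGS08]{AGS08}
L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\emph{Gradient flows in metric spaces and in the space of probability measures}. Second edition. Birkh\"auser, 2008.

\bibitem[Bon20]{Bon20}
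T.~Bonis.
Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.
\emph{Probab. Theory Related Fields} 178 (2020).

\bibitem[CCLZ26]{CCLZ26}
F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang.
Sharp dimensional analysis of midpoint methods for Langevin sampling.
arXiv:2610.06308 (2026).

\bibitem[DK19]{DK19}
A.~S.~Dalalyan and A.~Karagulyan.
User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient.
\emph{Stochastic Process. Appl.} 129 (2019).

\bibitem[Fat19]{Fat19}
M.~Fathi.
Stein kernels and moment maps.
\emph{Ann. Probab.} 47 (2019).

\bibitem[LNP15]{LNP15}
M.~Ledoux, I.~Nourdin and G.~Peccati.
Stein's method, logarithmic Sobolev and transport inequalities.
\emph{Geom. Funct. Anal.} 25 (2015).

\bibitem[LST21]{LST21}
Y.~T.~Lee, R.~Shen and K.~Tian.
Structured logconcave sampling with a restricted Gaussian oracle.
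\emph{Conference on Learning Theory} (2021).

\bibitem[LW25]{LW25}
L.~Li and Y.~Wang.
A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics.
\emph{CSIAM Trans. Appl. Math.} 6 (2025).

\bibitem[OV00]{OV00}
F.~Otto and C.~Villani.
Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.
\emph{J. Funct. Anal.} 173 (2000).

\bibitem[PaW26a]{PaW26a}
D.~Paulin and P.~A.~Whalley.
Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities.
arXiv:2604.24632 (2026).

\bibitem[PaW26b]{PaW26b}
D.~Paulin and P.~A.~Whalley.
Theoretical guarantees for stochastic gradient Langevin dynamics.
arXiv:2610.01651 (2026).

\bibitem[PeW26]{PeW26}
F.~Pedrotti and P.~A.~Whalley.
Wasserstein mixing time of the unadjusted Langevin algorithm.
arXiv:2608.02430 (2026).

\bibitem[Vil09]{Vil09}
C.~Villani.
\emph{Optimal transport: old and new}. Springer, 2009.

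\bibitem[VZT16]{VZT16}
S.~J.~Vollmer, K.~C.~Zygalakis and Y.~W.~Teh.
Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics.
\emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem[WT11]{WT11}
M.~Welling and Y.~W.~Teh.
Bayesian learning via stochastic gradient Langevin dynamics.
\emph{International Conference on Machine Learning} (2011).

\bibitem[XR26]{XR26}
Y.~Xiong and V.~Rao.
Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients.
arXiv:2610.37858 (2026).

\end{thebibliography}

\end{document}
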